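# The Core of the Chance Constrained Spanning Tree Game

Claude

*Autonomous unpublished manuscript*

**Abstract** In the chance constrained spanning tree problem one chooses a tree, a budget and the probability level at which the budget must hold, and pays a fixed price for the probability of overrun. We ask whether the optimal value can be divided among the users of the network so that no coalition gains by leaving and making all three choices itself, at the same price. For independent normal edge costs with nonnegative means such a division always exists, and we compute one in polynomially many real operations. For arbitrary independent nonnegative costs, with all levels in $[0,1]$ permitted, some division charges no coalition more than four times its own optimum. The factor cannot be lowered to 1, and no finite factor exists if the level is prescribed. We also characterize the continuous nonnegative safety margins for which a stable division always exists, and bound the loss of population monotonicity for normal costs within a factor of two.

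## 1. Introduction

Ishii, Shiode and Nishida [14] gave a polynomial algorithm for choosing a spanning tree together with the probability level of a chance constraint on its cost. This paper asks who should pay for the result.

For constant edge costs the answer is classical. Charging each user for the edge joining it to its parent in a minimal spanning tree leaves no coalition with a reason to withdraw [2,11]. The charges can even be arranged so that they never rise when new users arrive [15,18]. See [1] for a review.

Cooperative games with random values go back to Charnes and Granot [4] and are surveyed in [10]. Stable allocations are known for pools of given risks under coherent or convex risk measures [3,6], where no discrete design has to be chosen. The closest work is by Suijs [20], who admits random connection costs, lets users judge risk by individual preferences, and uses a two-stage version of Bird's rule. We know of no stability result for the problem of [14]. There a departing coalition may choose a different tree and a different level, and no rule that looks only at the optimal tree can work (Remark 1).

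Section 2 formulates the game. Section 3 constructs a stable allocation for an auxiliary game with a parameter. Section 4 applies this to independent normal costs with nonnegative means and gives the algorithm. Section 5 proves the factor 4 for independent nonnegative costs, and shows that both independence and a free choice of level are needed for a constant factor. Section 6 treats general safety margins and directed networks, and Section 7 treats population monotonicity. Section 8 lists what remains open.

## 2. Problem Formulation

Let $G$ be a connected undirected graph with a source $0$, users $N=\{1,\dots,n\}$ and $m$ edges. Parallel edges are allowed. Edge $e$ has a random cost $c_e$. For a quantity indexed by edges or users we write $c(T)=\sum_{e\in T}c_e$, $z(S)=\sum_{i\in S}z_i$, and so on.

A *coalition* is a nonempty set $S\subseteq N$. An *$S$-tree* is a tree of $G$ containing $S\cup\{0\}$. Acting alone, $S$ faces the problem

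$$
\begin{aligned}
P_0(S):\quad&\text{Minimize } f+\lambda(1-\alpha)\\
&\text{subject to } \Pr\{c(T)\le f\}\ge\alpha,\quad T\text{ an }S\text{-tree},\quad \tfrac12<\alpha\le1 .
\end{aligned}
$$

The price $\lambda>0$ is the same for all coalitions. Let $C(S)$ be the infimum. Up to the additive constant $\lambda$, $P_0(N)$ is the problem of [14]. We call this the *free level* game. In the *fixed level* game, $\alpha<1$ is prescribed and the objective is $f$.

An $S$-tree may pass through users outside $S$. Forbidding this can only raise $C(S)$, so our stability results also hold under that convention.

For $\gamma\ge1$, a vector $z\ge0$ is *$\gamma$-stable* if

$$z(N)=C(N),\qquad z(S)\le\gamma\,C(S)\quad\text{for every coalition }S. \tag{2.1}$$

The 1-stable vectors form the *core*. By linear programming duality, a $\gamma$-stable vector exists if and only if

$$C(N)\le\gamma\min\Big\{\sum_S y_SC(S)\ :\ y\ge0,\ \sum_{S\ni i}y_S\ge1\ \ (i\in N)\Big\}. \tag{2.2}$$

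In the *normal model* the $c_e$ are independent and normal, with means $\mu_e\ge0$ and variances $v_e\ge0$, and $\alpha>1/2$. Let $F$ be the standard normal distribution function and put $q=F^{-1}(\alpha)$. The least feasible budget is $\mu(T)+q\sqrt{v(T)}$. Hence

$$C(S)=\min_{T}\{\mu(T)+h(v(T))\}, \tag{2.3}$$

where $T$ ranges over $S$-trees and the *margin* $h$ is

$$h(V)=\inf_{q>0}\{q\sqrt V+\lambda(1-F(q))\}\ \ \text{(free level)},\qquad h(V)=q\sqrt V\ \ \text{(fixed level)}.$$

Both margins are concave and nondecreasing. They satisfy $h(0)=0$ and $0<h(2V)\le\sqrt2\,h(V)$ for $V>0$.

**Remark 1.** Join two users to the source by edges of mean 0 and variance 1. Give one of the users a further edge to the source with constant cost $a$, where $h(2)-h(1)<a<h(2)/2$. Whichever user receives it, the unique optimal tree consists of the two random edges, and $C(N)=h(2)$. In the core, the user with the extra edge pays at most $a$, which is less than half of $C(N)$. So a core allocation cannot be determined from the optimal tree and its data alone.

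## 3. Auxiliary Game $K$ and Its Core

Let $\Theta$ be a nonempty set of real numbers. Suppose each edge has a finite weight $w_e(\theta)\ge0$ that is nondecreasing in $\theta\in\Theta$, and let $\psi:\Theta\to[0,\infty)$ be arbitrary. Write $w(T,\theta)=\sum_{e\in T}w_e(\theta)$ and define

$$K(S)=\inf\{\psi(\theta)+w(T,\theta)\ :\ \theta\in\Theta,\ T\text{ an }S\text{-tree}\}. \tag{3.1}$$

Each coalition chooses its own $\theta$, so an allocation that is stable for one value of $\theta$ does not suffice.

Let $b_i(\theta)$ be the least $t$ such that the edges of weight at most $t$ contain a path from $i$ to one of $0,1,\dots,i-1$. Put $b(S,\theta)=\sum_{i\in S}b_i(\theta)$. These numbers and Lemma 1 come from the deterministic theory, where they form a marginal vector of Bird's irreducible game [1,2,8].

**Property 1.** Each $b_i(\theta)$ is nonnegative and nondecreasing in $\theta$.

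**Proof:** It is a minimum, over paths, of maxima of functions with these properties. □

**Lemma 1.** Every $S$-tree $T$ satisfies $b(S,\theta)\le w(T,\theta)$. Equality holds if $S=N$ and $T$ is a minimal spanning tree for the weights $w_e(\theta)$.

**Proof:** For $t\ge0$ let $G_t$ be the spanning subgraph formed by the edges of weight at most $t$. Then $b_i(\theta)>t$ exactly when $i$ is the smallest vertex of its component in $G_t$.

Suppose this holds for $p$ members of $S$. These members and the source lie in $p+1$ different components of $G_t$. So $T$ has at least $p$ edges of weight greater than $t$. If $S=N$ and $T$ is minimal, Kruskal's construction shows that it has exactly $p$. Integrating over $t$ gives both assertions. □

Now put $L(\emptyset)=0$ and, for coalitions $S$,

$$L(S)=\inf_{\theta\in\Theta}\{\psi(\theta)+b(S,\theta)\}. \tag{3.2}$$

By Lemma 1, $L(S)\le K(S)$ and $L(N)=K(N)$. The next lemma uses the lattice argument of Topkis [21].

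**Lemma 2.** $L$ is nondecreasing, and $L(S)+L(U)\ge L(S\cup U)+L(S\cap U)$ for all $S,U\subseteq N$.

**Proof:** The first assertion follows from $b_i\ge0$ and $\psi\ge0$. For the second we may assume that $S$ and $U$ are nonempty. Take any parameter $\theta$ for $S$ and any $\theta'$ for $U$. By symmetry assume $\theta\le\theta'$. Property 1 gives $b(U\setminus S,\theta')\ge b(U\setminus S,\theta)$. Therefore

$$
\begin{aligned}
&[\psi(\theta)+b(S,\theta)]+[\psi(\theta')+b(U,\theta')]\\
&\qquad\ge[\psi(\theta)+b(S\cup U,\theta)]+[\psi(\theta')+b(S\cap U,\theta')]\\
&\qquad\ge L(S\cup U)+L(S\cap U).
\end{aligned}
$$

The last step also holds when $S\cap U=\emptyset$, since $\psi\ge0$. Now take infima over $\theta$ and $\theta'$. □

**Theorem 1.** Write $[k]=\{1,\dots,k\}$. The vector

$$z_k=L([k])-L([k-1]),\qquad k=1,\dots,n, \tag{3.3}$$

belongs to the core of $K$.

**Proof:** We have $z\ge0$ and $z(N)=L(N)=K(N)$. Following Shapley [19], for $k\in S$ apply Lemma 2 to $[k-1]$ and $S\cap[k]$. This gives

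$$z_k\le L(S\cap[k])-L(S\cap[k-1]).$$

Summing over $k\in S$ yields $z(S)\le L(S)\le K(S)$. □

## 4. Algorithm for Normal Costs

Take $\Theta=(0,\infty)$ and $w_e(\theta)=\mu_e+\theta v_e$. With $\theta=q/R$, these are the weights of the auxiliary problem $P^q_R$ of [14], divided by $R$. For the free level game put

$$\psi(\theta)=\inf_{q>0}\Big\{\frac{q^2}{4\theta}+\lambda(1-F(q))\Big\},\qquad q(V)=\sqrt{\max\Big\{0,\ \log\frac{\lambda^2}{2\pi V}\Big\}} .$$

For the fixed level game put $\psi(\theta)=q^2/(4\theta)$ and $q(V)=q$. In both cases let $\theta(V)=q(V)/(2\sqrt V)$ for $V>0$, and let $\theta(0)=\infty$.

**Property 2.** For $V\ge0$,

$$h(V)=\inf_{\theta>0}\{\theta V+\psi(\theta)\}. \tag{4.1}$$

The function in braces is convex. Its infimum is attained at $\theta(V)$, as a limit if $\theta(V)$ is $0$ or $\infty$.

**Proof:** We have $q\sqrt V=\inf_{\theta>0}\{\theta V+q^2/(4\theta)\}$, with minimizer $q/(2\sqrt V)$ when $V>0$. This proves (4.1) and settles the fixed level case.

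In the free level case, $q^2/\theta$ is jointly convex and $1-F(q)$ is convex for $q>0$. Hence $\psi$ is convex. The derivative of $q\sqrt V+\lambda(1-F(q))$ in $q$ is $\sqrt V-\lambda F'(q)$. If $0<V<\lambda^2/(2\pi)$, it vanishes at $q(V)$, and $\theta(V)$ is a minimizer.

If $V\ge\lambda^2/(2\pi)$, then $h(V)=\lambda/2$. This is the limit of $\psi$ at $0$, because $F(q)\le\frac12+q/\sqrt{2\pi}$ gives $\lambda/2-\theta\lambda^2/(2\pi)\le\psi(\theta)\le\lambda/2$. Finally, for $V=0$, the function $\psi$ decreases to $0=h(0)$. □

By (2.3) and (4.1), $C=K$. It remains to evaluate $L([k])$ for every $k$.

**[Algorithm]**

**Step 0:** Let $\theta_1<\dots<\theta_\ell$ be the distinct positive values of $(\mu_e-\mu_{e'})/(v_{e'}-v_e)$ with $v_e\ne v_{e'}$. Put $\theta_0=0$ and $\theta_{\ell+1}=\infty$. Set $L_0\leftarrow0$, $L_k\leftarrow\infty$ for $k\in N$, and $j\leftarrow0$.

**Step 1:** Find a minimal spanning tree for some $\theta\in(\theta_j,\theta_{j+1})$. Starting from isolated vertices, insert its edges in order of nondecreasing weight. When an edge joins two components whose smallest vertices are $a<i$, call that edge $e(i)$.

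**Step 2:** For $k=1,\dots,n$, let $M=\sum_{i\le k}\mu_{e(i)}$ and $V=\sum_{i\le k}v_{e(i)}$.

- If $\theta_j\le\theta(V)\le\theta_{j+1}$, set $L_k\leftarrow\min\{L_k,\ M+h(V)\}$.
- Otherwise let $\theta'=\theta_j$ if $\theta(V)<\theta_j$, and $\theta'=\theta_{j+1}$ if $\theta(V)>\theta_{j+1}$. Set $L_k\leftarrow\min\{L_k,\ M+\theta'V+\psi(\theta')\}$.

**Step 3:** If $j<\ell$, increase $j$ by one and go to Step 1. Otherwise output $z_k=L_k-L_{k-1}$ for $k\in N$.

We count a real arithmetic operation, or an evaluation of $h$, $\theta(\cdot)$ or $\psi$, as one step. For the free level, evaluating $\psi(\theta)$ means finding the unique positive root of $q=2\lambda\theta F'(q)$.

**Theorem 2.** In the normal model, with free or fixed level, the core is nonempty. The algorithm finds an element of it in $O(m^2(m+n\log n))$ steps.

**Proof:** (Validity) The order of the edge weights is constant on $(\theta_j,\theta_{j+1})$. So Step 1 describes a run of Kruskal's algorithm for every $\theta$ in that interval. The edge $e(i)$ is the one whose insertion first connects $i$ to a smaller vertex. Hence $b_i(\theta)=w_{e(i)}(\theta)$ and $b([k],\theta)=M+\theta V$ throughout the interval.

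By Property 2, Step 2 computes the infimum of $\psi(\theta)+b([k],\theta)$ on this interval. Since $\psi$ and the $b_i$ are continuous, $L_k=L([k])$ at termination. Theorem 1 now applies.

(Complexity) We have $\ell<m^2$, and Step 0 takes $O(m^2\log m)$ steps. Step 1 takes $O(m+n\log n)$ steps by [9], and Step 2 takes $O(n)$. □

For simple graphs this is within the $O(m^2n^2)$ bound obtained in [14] for the optimization problem alone. The algorithm never evaluates $C(S)$ for $S\ne N$, a task that includes the Steiner tree problem.

## 5. Costs with Other Distributions

In this section, unless stated otherwise, the $c_e$ are nonnegative and $P_0(S)$ permits every $f\ge0$ and $0\le\alpha\le1$. No moments are assumed. Then $C(S)$ is the minimum over $S$-trees of

$$\rho(T)=\inf_{f\ge0}\big[f+\lambda\Pr\{c(T)>f\}\big].$$

For independent costs we approximate $C$ by a game of the form (3.1). Take $\Theta=[0,\infty)$, $w_e(0)=0$ and $\psi(0)=\lambda$. For $\theta>0$ put

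$$w_e(\theta)=\inf_{\tau\ge0}\Big[\lambda\Pr\{c_e>\tau\}+\frac1\theta\log \mathrm E\exp\big(\theta c_e\mathbf 1_{\{c_e\le\tau\}}\big)\Big],$$

$$\psi(\theta)=\inf_{0<\delta\le1}\Big[\lambda\delta+\frac1\theta\log\frac1\delta\Big].$$

These weights adapt the truncated effective sizes of [16] and the Bernstein approximation of [17].

**Property 3.** $w_e(\theta)$ lies in $[0,\lambda]$ and is nondecreasing in $\theta$.

**Proof:** Both terms are nonnegative, and $\tau=0$ gives the upper bound. For bounded $Y$, the quantity $(\mathrm E\,e^{\theta Y})^{1/\theta}$ is nondecreasing in $\theta$ by Lyapunov's inequality. An infimum of nondecreasing functions is nondecreasing. □

**Lemma 3.** For independent nonnegative costs and every edge set $T$,

$$\rho(T)\le\inf_{\theta\ge0}\{\psi(\theta)+w(T,\theta)\}\le4\rho(T).$$

The proof is in the Appendix.

**Theorem 3.** For arbitrary independent nonnegative edge costs, with the level free in $[0,1]$, there is a 4-stable allocation.

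**Proof:** Lemma 3 gives $C\le K\le4C$. By Property 3 and Theorem 1, the vector (3.3) satisfies $z(N)\ge C(N)$ and $z(S)\le4C(S)$. Scale it down to total $C(N)$. □

The next theorem shows what happens when the hypotheses or the conclusion are changed.

**Theorem 4.**

(a) With the level free in $[0,1]$, no factor $\gamma<49/48$ is valid for all independent nonnegative two-point costs.

(b) If the level is fixed in $(0,1)$, or is free but restricted to $\alpha>1/2$, no finite factor is valid for all such costs.

(c) For dependent nonnegative costs, with the level free in $[0,1]$, the factor $H_n=1+\frac12+\dots+\frac1n$ is always valid. For $n=2^d-1$, no factor below $d/2$ is valid in general.

(d) For correlated normal costs, with the levels of Section 2, no finite factor is valid in general.

**Proof:** In all the examples, every edge joins a user to the source.

(a) Let $0<t\le1/7$ and $\lambda=t^{-40}$. For $j=1,2,3$ define two types of edge:

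- type $a_j$ costs $j$ with probability $t^{12+2j}$, and 0 otherwise;
- type $\bar a_j$ costs $7-j$ with probability $t^{27-2j}$, and 0 otherwise.

All edges are independent. There are eight users, one for each way of choosing one type from each pair $\{a_j,\bar a_j\}$. Each user has three edges, of its three chosen types.

Every spanning tree uses both types of some pair. Otherwise each pair would have an unused type, and the user owning these three types would not be connected. So the tree costs at least 7 with probability at least $t^{39}$. Hence $C(N)\ge\min\{7,1/t\}=7$.

Now remove one user $k$. Every other user has an edge of a type that $k$ lacks. Choose such an edge for each. The resulting seven edges never use both types of a pair. Their total cost exceeds 6 only if one of the following sets of edges has all its costs positive:

- an edge of type $a_i$ and one of type $\bar a_j$ with $i>j$;
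- two edges of barred types;
- any three edges.

Each such event has probability at most $t^{41}$, and there are at most $\binom72+\binom73=56$ of them. Thus $C(N\setminus\{k\})\le6+56t$. Summing (2.1) over these eight coalitions gives $49\le8\gamma(6+56t)$. Let $t\to0$.

(b) Give each of two users one edge, costing $M>0$ with probability $p$ and 0 otherwise, independently. For a fixed level take $p=1-\alpha$. Then $C(\{1\})=C(\{2\})=0$, while $C(N)\ge M$ because $\alpha^2<\alpha$.

For levels restricted to $\alpha>1/2$ take $p=0.4$. Then $C(\{i\})\le0.4\lambda$, while $C(N)\ge M$ because $0.6^2<1/2$. Let $M\to\infty$.

(c) The union of an $S$-tree and a $U$-tree contains an $(S\cup U)$-tree. Adding budgets and overrun probabilities gives $C(S\cup U)\le C(S)+C(U)$. So every cover of $N$ by coalitions costs at least $C(N)$. A cheapest cover of $n$ elements costs at most $H_n$ times a cheapest fractional cover [5]. This proves (2.2) with $\gamma=H_n$.

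For the lower bound we use the standard set cover example. The users are the nonzero vectors of $\mathbb F_2^d$. For each nonzero $s$, let $S_s=\{i:\langle i,s\rangle=1\}$. Give every member of $S_s$ an edge of cost $d\,\mathbf 1_{A_s}$, where the $A_s$ are disjoint events of probability $2^{-d}$. Put $\lambda=2^d$.

The budget $f=0$ shows that $C(S_s)\le1$. A spanning tree uses at least $d$ different vectors $s$, since fewer would all be orthogonal to some user. So $C(N)\ge d$. Each user lies in $2^{d-1}$ of the sets $S_s$, and summing (2.1) gives $2^{d-1}d\le\gamma(2^d-1)$.

(d) Give each of three users two edges, with costs $Z$ and $-Z$ for one standard normal variable $Z$. Every pair has cost 0, while $C(N)=h(1)>0$. □

## 6. Other Margins and Directed Networks

We return to (2.3) and ask which margins $h$ preserve stability. The data $\mu_e,v_e$ are arbitrary nonnegative numbers. We also allow directed networks in which every user is reachable from the source. An $S$-tree is then an arborescence rooted at 0 and containing $S$. Undirected trees are regarded as oriented away from 0.

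We use the following theorem of Edmonds [7]. Let $R_1,\dots,R_t$ be nonempty vertex sets of a directed multigraph. Suppose every nonempty vertex set $U$ is entered by at least $|\{j:R_j\cap U=\emptyset\}|$ arcs. Then there are disjoint arc sets $B_1,\dots,B_t$ such that $B_j$ is a spanning branching with root set $R_j$.

**Lemma 4.** Let $T_1,\dots,T_r$ be trees rooted at 0 such that every user lies on at least $t\ge1$ of them. Regard arcs of different trees as distinct copies. Then there are disjoint sets $B_1,\dots,B_t$ of arcs of $T_{t+1},\dots,T_r$ such that each $T_j\cup B_j$ is an $N$-tree.

**Proof:** Apply Edmonds' theorem to the arcs of $T_{t+1},\dots,T_r$, with $R_j$ the vertex set of $T_j$. If $0\in U$, the condition is trivial.

Otherwise let $p$ be the number of $j\le t$ with $R_j\cap U=\emptyset$, and pick $i\in U$. At most $t-p$ of the first $t$ trees contain $i$. So at least $p$ later trees contain $i$, and each of them has an arc entering $U$. Finally, a spanning branching with root set $R_j$ completes $T_j$ to an $N$-tree. □

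**Theorem 5.** Let $h:[0,\infty)\to[0,\infty)$ be continuous with $h(0)=0$. The following are equivalent.

(i) The game (2.3) has a nonempty core on every undirected network.

(ii) It has a nonempty core on every directed network.

(iii) $h(V)/V$ is nonincreasing for $V>0$.

**Proof:** Assume (i) or (ii). Take a star with $k$ users, each having one edge with $\mu_e=0$ and $v_e=u$. Summing (2.1) over the coalitions of size $l\le k$ gives $h(ku)/k\le h(lu)/l$. This is (iii) for arguments with rational ratio, and continuity gives the rest.

Now assume (iii), and put $g(T)=\mu(T)+h(v(T))$. The minimum in (2.2) is attained at a rational $y$. Let $t$ be a common denominator, and list $ty_S$ copies of an optimal $S$-tree for each $S$. We obtain trees $T_1,\dots,T_r$ that contain every user at least $t$ times. It suffices to prove $tC(N)\le\sum_k g(T_k)$.

Number the trees so that $v(T_1)\ge\dots\ge v(T_r)$, and apply Lemma 4. Let $u=v(T_t)$. Put $p=h(u)/u$ if $u>0$, and $p=0$ if $u=0$. Then

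$$h\big(v(T_j)+v(B_j)\big)\le h(v(T_j))+p\,v(B_j)\qquad(j\le t),$$

$$p\,v(T_k)\le h(v(T_k))\qquad(k>t).$$

For $u>0$ both follow from (iii), because $v(T_j)\ge u\ge v(T_k)$. For $u=0$ they hold because $v(B_j)=v(T_k)=0$. Since the $B_j$ are disjoint,

$$tC(N)\le\sum_{j\le t}g(T_j\cup B_j)\le\sum_{j\le t}g(T_j)+\sum_{k>t}\big[\mu(T_k)+p\,v(T_k)\big]\le\sum_{k=1}^r g(T_k).\qquad\square$$

In particular, the normal model has a nonempty core on directed networks as well.

**Remark 2.** Condition (iii) does not require concavity. For example, let $Y$ be a Lévy process with mean zero, and let the costs be independent with $c_e$ distributed as $\mu_e+Y_{v_e}$. This includes Poisson costs, and gamma costs with a common scale. If trees are judged by conditional value at risk at a fixed level, then $h(V)=\mathrm{CVaR}(Y_V)\ge0$. For $0<U<V$ we have $\mathrm E[Y_U/U\mid Y_V]=Y_V/V$, so Jensen's inequality gives (iii).

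## 7. Population Monotonicity

Consider the normal model on an undirected graph in which every user is adjacent to the source. In this section a coalition may use only its own vertices and the source. Write $C^\circ(S)$ for its cost.

A *population monotonic scheme with factor $\beta$* assigns shares $\xi_i(S)$, for $i\in S$, such that

$$\xi_i(S)\ge\xi_i(U)\quad(i\in S\subseteq U),\qquad \frac{C^\circ(S)}{\beta}\le\sum_{i\in S}\xi_i(S)\le C^\circ(S).$$

For constant costs, $\beta=1$ is attainable [15,18]. This property does not survive the chance constraint. The lower bound below follows the method of [13].

**Theorem 6.** Let $n$ be even. The least factor attainable on all such networks with $n$ users lies between $n/2$ and $n$ for the free level. It lies between $\sqrt{n/2}$ and $\sqrt n$ for the fixed level.

**Proof:** (Upper bounds) Let $\beta=n$ or $\sqrt n$ respectively, and use the constant weights $w_e=\mu_e+h(v_e)$. Every tree satisfies

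$$g(T)\le w(T)\le\beta\,g(T),\qquad g(T)=\mu(T)+h(v(T)).$$

The first inequality is subadditivity of $h$. The second follows from monotonicity of $h$ for the free level, and from the Cauchy–Schwarz inequality for the fixed level.

Compute the numbers $b_i$ of Section 3 in the subgraph induced by $S\cup\{0\}$, and put $\xi_i(S)=b_i/\beta$. Enlarging $S$ cannot increase $b_i$. Lemma 1 gives the bounds on the total.

(Lower bounds) Let $k=n/2$, with users $u_1,\dots,u_k,u'_1,\dots,u'_k$. Edge $0u_i$ has mean 0 and variance $s$. Edges $0u_i'$ and $u_i'u_i$ have constant cost 0.

Put $U_i=N\setminus\{u_i'\}$. Then $C^\circ(U_i)=h(s)$, whereas $U_i\setminus\{u_i\}$ can connect itself at cost 0. By monotonicity, the shares of these other users in $U_i$ total at most 0. Therefore $\xi_{u_i}(U_i)\ge h(s)/\beta$.

The coalition $A=\{u_1,\dots,u_k\}$ is contained in every $U_i$, so

$$\frac{k\,h(s)}{\beta}\le\sum_i\xi_{u_i}(A)\le C^\circ(A)=h(ks).$$

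For the fixed level this gives $\beta\ge\sqrt k$. For the free level take $s=\lambda^2/(2\pi)$. Then $h(s)=h(ks)=\lambda/2$, and $\beta\ge k$. □

## 8. Conclusion

With independent normal costs of nonnegative mean, the value of the chance constrained spanning tree problem can always be shared stably. With general independent nonnegative costs, letting the level range over $[0,1]$ gives stability within a factor of 4, whereas a prescribed level gives no finite factor.

Three questions remain. The best constant in Theorem 3 lies between $49/48$ and $4$, and we have not determined it. Theorems 3 and 5 assert existence only, and we give no running time for them. Finally, the price $\lambda$ was common to all coalitions, and prices that depend on the coalition need a separate study.

## References

[1] Bergantiños, G. and Vidal-Puga, J.: Cooperative Games for Minimum Cost Spanning Tree Problems. MPRA Paper 104911, 2020.

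[2] Bird, C. G.: On Cost Allocation for a Spanning Tree: A Game Theoretic Approach. *Networks*, Vol. 6 (1976), 335–350.

[3] Blier-Wong, C. and Lauzier, J.-G.: Designing Entry-Monotone Risk-Sharing Pools. arXiv:2606.00972, 2026.

[4] Charnes, A. and Granot, D.: Coalitional and Chance-Constrained Solutions to n-Person Games I. *SIAM Journal on Applied Mathematics*, Vol. 31 (1976), 358–367.

[5] Chvátal, V.: A Greedy Heuristic for the Set-Covering Problem. *Mathematics of Operations Research*, Vol. 4 (1979), 233–235.

[6] Denault, M.: Coherent Allocation of Risk Capital. *Journal of Risk*, Vol. 4 (2001), 1–34.

[7] Edmonds, J.: Edge-Disjoint Branchings. In *Combinatorial Algorithms* (R. Rustin, ed.), 1973, 91–96.

[8] Feltkamp, V., Tijs, S. H. and Muto, S.: On the Irreducible Core and the Equal Remaining Obligations Rule of Minimum Cost Spanning Extension Problems. CentER Discussion Paper 1994-106.

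[9] Fredman, M. L. and Tarjan, R. E.: Fibonacci Heaps and Their Uses in Improved Network Optimization Algorithms. *Journal of the ACM*, Vol. 34 (1987), 596–615.

[10] Grabisch, M. and Lorenzini, S.: Cooperative Games with Uncertainty: A Survey. arXiv:2603.00211, 2026.

[11] Granot, D. and Huberman, G.: Minimum Cost Spanning Tree Games. *Mathematical Programming*, Vol. 21 (1981), 1–18.

[12] Hoffmann-Jørgensen, J.: Sums of Independent Banach Space Valued Random Variables. *Studia Mathematica*, Vol. 52 (1974), 159–186.

[13] Immorlica, N., Mahdian, M. and Mirrokni, V. S.: Limitations of Cross-Monotonic Cost-Sharing Schemes. *ACM Transactions on Algorithms*, Vol. 4 (2008), Article 24.

[14] Ishii, H., Shiode, S. and Nishida, T.: Chance Constrained Spanning Tree Problem. *Journal of the Operations Research Society of Japan*, Vol. 24 (1981), 147–157.

[15] Kent, K. J. and Skorin-Kapov, D.: Population Monotonic Cost Allocations on MSTs. *Proceedings of KOI '96* (1996), 43–48.

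[16] Kleinberg, J., Rabani, Y. and Tardos, É.: Allocating Bandwidth for Bursty Connections. *SIAM Journal on Computing*, Vol. 30 (2000), 191–217.

[17] Nemirovski, A. and Shapiro, A.: Convex Approximations of Chance Constrained Programs. *SIAM Journal on Optimization*, Vol. 17 (2006), 969–996.

[18] Norde, H., Moretti, S. and Tijs, S.: Minimum Cost Spanning Tree Games and Population Monotonic Allocation Schemes. *European Journal of Operational Research*, Vol. 154 (2004), 84–97.

[19] Shapley, L. S.: Cores of Convex Games. *International Journal of Game Theory*, Vol. 1 (1971), 11–26.

[20] Suijs, J.: Cost Allocation in Spanning Network Enterprises with Stochastic Connection Costs. *Games and Economic Behavior*, Vol. 42 (2003), 156–171.

[21] Topkis, D. M.: Minimizing a Submodular Function on a Lattice. *Operations Research*, Vol. 26 (1978), 305–321.

## Appendix. Proof of Lemma 3

*Left inequality.* For $\theta=0$ it says $\rho(T)\le\lambda$, which follows by taking $f=0$. For $\theta>0$, choose any thresholds $\tau_e\ge0$ and any $\delta\in(0,1]$. Put

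$$Y=\sum_{e\in T}c_e\mathbf 1_{\{c_e\le\tau_e\}},\qquad f=\frac1\theta\Big(\log\mathrm E\,e^{\theta Y}+\log\frac1\delta\Big)\ge0 .$$

Markov's inequality gives $\Pr\{Y>f\}\le\delta$. Hence

$$\rho(T)\le f+\lambda\delta+\lambda\sum_{e\in T}\Pr\{c_e>\tau_e\}.$$

By independence, $\log\mathrm E\,e^{\theta Y}$ is a sum over the edges. Taking infima over the $\tau_e$ and $\delta$ gives $\rho(T)\le\psi(\theta)+w(T,\theta)$.

*Right inequality.* The value $\rho(T)$ is the infimum of $f+\lambda\varepsilon$ over all $f,\varepsilon>0$ with $\Pr\{c(T)>f\}\le\varepsilon$. Fix such a pair. We find $\theta$ with

$$\psi(\theta)+w(T,\theta)\le4(f+\lambda\varepsilon).$$

If $\varepsilon\ge1/4$, take $\theta=0$. So assume $\varepsilon<1/4$, and set every $\tau_e=f$ in the definition of $Y$.

The costs are independent and nonnegative, so

$$\prod_{e\in T}\Pr\{c_e\le f\}\ge\Pr\{c(T)\le f\}\ge1-\varepsilon.$$

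Therefore

$$\sum_{e\in T}\Pr\{c_e>f\}\le-\log(1-\varepsilon)\le\varepsilon+3\varepsilon^2. \tag{A1}$$

Next we claim that

$$\Pr\{Y>(2k-1)f\}\le\varepsilon^k\qquad(k\ge1). \tag{A2}$$

For $k=1$ this follows from $Y\le c(T)$. For $k\ge2$ we use the stopping argument of [12]. Add the terms of $Y$ in a fixed order, and stop when the sum first exceeds $f$. Stopping occurs with probability at most $\varepsilon$, and the stopped sum is at most $2f$. For $Y$ to exceed $(2k-1)f$, the remaining terms must total more than $(2k-3)f$. Given the stopping index, they are independent of the earlier terms, and their sum is stochastically at most $Y$. Induction proves (A2).

By (A2), $Y$ is stochastically at most $f(1+2J)$, where $J$ takes nonnegative integer values and $\Pr\{J\ge k\}=\varepsilon^k$. Choose

$$\theta=\frac1{2f}\log\frac1{2\varepsilon}\ \ge\ \frac{\log2}{2f}.$$

Then $\varepsilon e^{2\theta f}=1/2$, and

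$$\mathrm E\,e^{\theta Y}\le e^{\theta f}\,\frac{1-\varepsilon}{1-\varepsilon e^{2\theta f}}=2(1-\varepsilon)e^{\theta f}. \tag{A3}$$

Take $\delta=3\varepsilon(1-\varepsilon)$ in the definition of $\psi$. From (A1) and (A3),

$$
\begin{aligned}
\psi(\theta)+w(T,\theta)&\le\lambda\big[3\varepsilon(1-\varepsilon)+\varepsilon+3\varepsilon^2\big]+f+\frac1\theta\log\frac{2}{3\varepsilon}\\
&=4\lambda\varepsilon+3f+\frac1\theta\log\frac43\\
&\le4\lambda\varepsilon+4f .
\end{aligned}
$$

The last step uses $1/\theta\le2f/\log2$ and $(4/3)^2\le2$. □
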